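# Sharp arity thresholds for Horn formula equations over compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetzl and Kloibhofer showed that the truth of a Horn formula equation in a model abstraction is determined by a least fixed point. We ask how long it takes to reach this fixed point when the constraints are linear and the abstract relations are the closed convex sets. We find the exact arity thresholds for bounded equations, whose constraints confine all derived points to a box. With a single binary predicate variable, the iteration can take $\omega_1^{CK}$ steps, truth is $\Sigma^1_1$-complete, and a true equation need not have a hyperarithmetical closed witness. For linear-Horn equations the same happens in arity three. In arity two, the iteration of a bounded linear-Horn equation always stops before $\omega^3$, and this bound is optimal.

## 1 Introduction

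Many verification tasks ask for relations that satisfy finitely many Horn clauses and belong to a prescribed class. Hetzl and Kloibhofer [7] treat such tasks uniformly. Their abstract fixed-point theorem shows that, in any model abstraction, it suffices to test one candidate, which is a least fixed point.

Two of their applications depend on reaching this fixed point quickly. The affine solution problem is decided by a finite iteration in the lattice of affine spaces. The approximation of Horn formula equations by first-order formulas uses that the iteration stops at $\omega$ in standard semantics. We study how much of this survives when linear equations are replaced by linear inequalities. Polyhedra do not form a complete lattice, and the smallest set domain containing all real polyhedra consists of the closed convex sets.

Consider the formula equation over $\mathbb R$ with the clauses

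$$X(0),\qquad X(u)\to Y(\tfrac{u+1}2,1),\qquad Y(x,y)\to Y(x,\tfrac y2),\qquad Y(x,0)\to X(x),\qquad \neg X(1).\tag{$*$}$$

It is true in standard semantics, since no point with $y=0$ is ever derived. A closed $Y$, however, contains $(\frac12,0)$. This puts $\frac12$ into $X$, the next limit adds $\frac34$, and so on. After $\omega^2$ steps the last clause fails.

We determine how far this phenomenon can go. The following table gives the complexity of truth and the length of the iteration for bounded equations with linear constraints, over the closed convex sets. Here $\omega_1^{CK}$ is the first non-computable ordinal, and the first column is well known.

| | arity 1 | arity 2 | arity $\ge3$ |
|---|---|---|---|
| linear-Horn | decidable | hyperarithmetical; length $<\omega^3$ | $\Sigma^1_1$-complete; length $\le\omega_1^{CK}$ |
| Horn | decidable | $\Sigma^1_1$-complete; length $\le\omega_1^{CK}$ | $\Sigma^1_1$-complete; length $\le\omega_1^{CK}$ |

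All the ordinal bounds are optimal. The table rests on two results.

1. One convex set in the plane can encode the existence of a path through an arbitrary computable tree (Theorem 10). This works over $\mathbb Q$ and $\mathbb R$, in every set domain of closed sets that contains the rational polytopes.
2. Bounded linear-Horn equations in the plane cannot do so, because their iteration eventually becomes continuous (Theorem 16).

Section 2 fixes the terminology and gives the general upper bounds. Section 3 encodes trees by functions on words, and Section 4 turns these functions into clauses. Section 5 proves the bound $\omega^3$. Section 6 draws the consequences, and Section 7 discusses related work.

## 2 Preliminaries

### 2.1 Formula equations and model abstractions

We work in the language $(0,1,+,(c)_{c\in\mathbb Q},\le)$, where $c$ denotes multiplication by $c$, over a structure $\mathbb K\in\{\mathbb Q,\mathbb R\}$. A *Horn formula equation* is a sentence $\exists\overline X\,\psi$ in which $\psi$ is the universal closure of a finite conjunction of clauses

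$$\chi\wedge X_{i_1}(\overline{t_1})\wedge\dots\wedge X_{i_m}(\overline{t_m})\to H.$$

The *constraint* $\chi$ is a first-order formula without predicate variables. The *head* $H$ is an atom $X_j(\overline t)$ or, in an *end clause*, $\bot$. The equation is *linear-Horn* if $m\le1$ in every clause. Its *arity* is the largest arity of a predicate variable. A *witness* is a tuple of sets satisfying $\psi$.

**Definition 1.** A Horn formula equation is *bounded* if there is a number $M$ such that the constraint of each clause implies $|t|\le M$ for every argument $t$ of its head.

A *model abstraction* $(\mathbb K,G)$ consists of the structure and a *set domain* $G$. The latter provides, for each $k$, a Galois connection $(\alpha_k,\gamma_k)$ between $\mathcal P(\mathbb K^k)$ and a complete lattice. We call the values of the maps $\gamma_k$ the *sets of $G$*. They are closed under arbitrary intersections. A formula equation is *true in* $(\mathbb K,G)$ if it has a witness consisting of sets of $G$.

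**Definition 2.** A set domain is *closed* if all its sets are closed in $\mathbb K^k$ and they include $P\cap\mathbb K^k$ for every rational polytope $P$. We write $G_{cc}$ for the domain of all closed convex subsets of the spaces $\mathbb R^k$, with $\alpha_k$ the closed convex hull.

A compact convex set $D\subseteq\mathbb R^k$ is an intersection of rational polytopes. Hence $D\cap\mathbb K^k$ is a set of every closed set domain.

### 2.2 The fixed-point iteration

For a tuple $X$ of sets, let $F(X)$ be the tuple of sets of points obtained from $X$ by one application of a clause. We use the following form of the abstract fixed-point theorem.

**Theorem 3** ([7, Section 4]). *A Horn formula equation is true in $(\mathbb K,G)$ if and only if $\gamma(\mathrm{lfp}(\alpha\circ F\circ\gamma))$ satisfies its end clauses.*

In $G_{cc}$ the least fixed point is reached by the increasing sequence of *stages*

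$$S^0=\emptyset,\qquad S^{\delta+1}=\operatorname{cl}\operatorname{conv}F(S^\delta),\qquad S^\lambda=\operatorname{cl}U^\lambda,\quad\text{where } U^\lambda=\bigcup_{\delta<\lambda}S^\delta .$$

Here $\lambda$ is a limit ordinal, and operations on tuples are componentwise. Note that $U^\lambda$ is convex and $F(U^\lambda)\subseteq U^\lambda$. The *closure ordinal* is the least $\delta$ with $S^{\delta+1}=S^\delta$.

**Example 4.** In $(*)$, the part of $Y$ on the line $y=0$ grows only at limit stages. At stage $\omega\cdot j$, $j\geq 1$, we have $X=[0,1-2^{1-j}]$ and $Y=[\frac12,1-2^{-j}]\times[0,1]$. So $1$ enters $X$ at stage $\omega^2$.

Now take $k$ copies of the first four clauses, with all variables constrained to $[0,1]$, and replace $X_{l+1}(0)$ by $X_l(1)\to X_{l+1}(0)$. This is a bounded linear-Horn equation of arity two with closure ordinal $\omega^2\cdot k$.

### 2.3 Computability

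A *tree* is a prefix-closed set of finite sequences of natural numbers. Paths are always infinite. We use three classical results.

- **Kleene** [13, Chapter 16]. Whether a computable tree has a path is $\Sigma^1_1$-complete. Some computable tree has a path but no hyperarithmetical path.
- **Spector** [14]. The iteration of a monotone arithmetical operator on $\mathcal P(\mathbb N)$ stops at or before $\omega_1^{CK}$. Its stage at any fixed computable ordinal is hyperarithmetical, uniformly in the operator.
- **Davis, Putnam, Robinson and Matiyasevich** [8]. Every computably enumerable relation on the positive integers is the projection of the set of positive integer zeros of an integer polynomial, which can be found effectively.

The *code* of a tuple $X$ of closed sets is the set of pairs $(i,O)$ such that $O$ is a rational open box meeting $X_i$. We call $X$ *hyperarithmetical* if its code is.

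**Lemma 5.** *For Horn formula equations in $(\mathbb R,G_{cc})$:*

1. *The closure ordinal is at most $\omega_1^{CK}$. For each $\delta<\omega_1^{CK}$, the stage $S^\delta$ is hyperarithmetical, uniformly in the equation.*
2. *Truth is $\Sigma^1_1$, and it is decidable in arity one.*

*Proof.* For a set $A$ of pairs, let $\mathrm{set}(A)_i$ be the complement of the union of the boxes $O$ with $(i,O)\notin A$. This is monotone in $A$ and recovers a closed tuple from its code. Consider statements of the form

> $(\ddagger)$ some real tuple satisfies a given semialgebraic condition over $\mathbb Q$, and finitely many given rational affine images of it lie in given components of $\mathrm{set}(A)$.

These are uniformly arithmetical in $A$. Indeed, a semialgebraic set is an effective countable union of compact semialgebraic sets. For a compact one, $(\ddagger)$ says that no finite collection of pairs outside $A$ excludes all its points, and each finite collection can be tested by Tarski's algorithm.

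By Carathéodory's theorem, "$O$ meets $\operatorname{conv}F(\mathrm{set}(A))_i$" is a finite disjunction of statements $(\ddagger)$. So the operator $\Theta$ sending $A$ to the code of $\operatorname{cl}\operatorname{conv}F(\mathrm{set}(A))$ is monotone and arithmetical. Its stages are the codes of the $S^\delta$, since an open box meets the closure of a union exactly when it meets a member. Spector's theorem gives (1).

Violation of an end clause also has the form $(\ddagger)$. The equation is true if and only if there is an $A$ with $\Theta(A)=A$ such that $\mathrm{set}(A)$ satisfies the end clauses. This is a $\Sigma^1_1$ condition. In arity one, quantifying over the endpoints of intervals turns the equation into a sentence of linear real arithmetic. ∎

## 3 Encoding trees by stochastic functions

In this section we express the existence of a path as a property of one real number. The functions we use are built by averaging, which is an operation that convex sets can carry out.

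Words are over $\{0,1\}$. The empty word is $\langle\rangle$, and $\preceq$ is the prefix order. Put $\sigma_0=-1$, $\sigma_1=1$ and

$$\pi_d(x)=x/3+6\sigma_d,\qquad \pi_{d_1\dots d_n}=\pi_{d_1}\circ\dots\circ\pi_{d_n}.$$

The intervals $I_w=\pi_w([-9,9])$ define the middle-thirds Cantor set $\mathfrak C\subseteq[-9,9]$. Its gaps are the pairwise disjoint intervals $J_w=\pi_w((-3,3))$. We write $c(\xi)$ for the point of $\mathfrak C$ with infinite address $\xi$. The left end of $J_w$ is $\ell_w=\pi_w(-3)=c(w01^\infty)$.

### 3.1 Stochastic functions

**Definition 6.** Functions $f_1,\dots,f_r:\{0,1\}^*\to\mathbb Q^k$ form a *stochastic system* if there are rational row-stochastic matrices $A^0,A^1$ with

$$f_i(dz)=\sum_jA^d_{ij}f_j(z)\qquad\text{for all } i,d,z.$$

A function is *stochastic* if it belongs to such a system.

A system is specified by its matrices and the values $f_i(\langle\rangle)$. All its other values are convex combinations of these.

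**Lemma 7.** *Constants, $2^{-|z|}$ and $\pi_z(4)$ are stochastic functions of $z$. Stochastic functions are effectively closed under pairing, rational linear maps, and the following operations on $f$:*

1. *$z\mapsto\sum_{w\preceq z}3^{-|w|}f(w)$;*
2. *$f\mapsto f^\circ$, where $f^\circ(v01^k)=f(v)$ and $f^\circ(1^k)=f(\langle\rangle)$ for $k\ge0$.*

*Proof.* We have $2^{-|dz|}=\frac12 2^{-|z|}+\frac12\cdot 0$ and $\pi_{dz}(4)=\frac13\pi_z(4)+\frac23\cdot9\sigma_d$. For pairing, take Kronecker products of the matrices. Linear maps leave the matrices unchanged.

The sums $e_i$ obtained from the $f_i$ by operation (1) satisfy

$$e_i(dz)=\tfrac23\cdot\tfrac32f_i(\langle\rangle)+\tfrac13\sum_jA^d_{ij}e_j(z),$$

so together with finitely many constants they form a stochastic system.

For (2), define $f_{ij}(1^k)=f_i(\langle\rangle)$ and $f_{ij}(v01^k)=f_j(v)$. Then $f_{ij}(1z)=\sum_lA^1_{jl}f_{il}(z)$ and $f_{ij}(0z)=\sum_lA^0_{jl}f_{jl}(z)$, and $f_i^\circ=f_{ii}$. ∎

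A *block* is a word $1^n0$ with $n\ge1$, and it represents the number $n$. An infinite word is *$g$-admissible* if it is a concatenation of blocks and $g$ vanishes on all its prefixes.

**Lemma 8.** *From a computable tree $T$ one can compute a stochastic function $g$ with values in $[0,1]$ such that a $g$-admissible word exists if $T$ has a path, and every $g$-admissible word computes a path of $T$.*

*Proof.* Code finite sequences bijectively by positive integers. Choose a polynomial $P(a,a',y_1,\dots,y_k)$ which has a zero in positive integers $\overline y$ exactly when $a'$ is a child of $a$ in $T$.

A *group* is a sequence of $k+1$ blocks, and it represents a tuple $(a,\overline y)$. If $w$ consists of at least two groups and the last two represent $(a,\overline y)$ and $(a',\overline y')$, put $e(w)=P(a,a',\overline y')^2$. Otherwise put $e(w)=0$. The $e$-admissible words list an infinite chain of successive children in $T$, together with the required zeros of $P$. So they have both stated properties.

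Each monomial of $P^2$, extended by $0$ to words of the wrong form, counts the accepting runs of a nondeterministic finite automaton. The automaton checks the form of the word and guesses where the last two groups begin. For each factor of the monomial it chooses one letter $1$ in the corresponding block.

Let $N_i(w)$ count the accepting runs from state $i$. Then $N_i(dw)$ is the sum of $N_j(w)$ over the $d$-successors $j$ of $i$. If $M$ bounds the number of states, the functions $M^{-|w|}N_i(w)$ together with $0$ form a stochastic system. Using one $M$ for all monomials, we find that $M^{-|w|}e(w)$ is stochastic. Dividing by a bound on its values gives $g$. ∎

### 3.2 Stable numbers

Fix $T$ and $g$, and define

$$b(v)=\pi_v(4)+\sum_{w\preceq v}3^{-|w|}g(w),\qquad h=b^\circ .$$

Both functions are stochastic by Lemma 7. Call a real $s\in[3,9)$ *stable* if, for every word $v$, the inequality $\ell_v\le s$ implies $b(v)\le s$.

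**Lemma 9.**

1. *The stable numbers are exactly the numbers $c(\xi)$ with $\xi$ a $g$-admissible word.*
2. *If $s$ is stable and $\varepsilon>0$, then only finitely many $z$ satisfy both $\ell_z\le s$ and $h(z)>s+\varepsilon$.*

*Proof.* Note that $I_{100}=[3,\frac{11}3]$ and $I_{101}=[\frac{13}3,5]$.

(1) A stable $s$ lies in no interval $\pi_v([-3,4))$. Hence $s=c(\xi)$, where $\xi$ is not of the form $v01^\infty$ and has no factor $100$. Since $3\le s<9$, the word $\xi$ starts with $1$ and differs from $1^\infty$. So it is a concatenation of blocks. Let $w\preceq\xi$. There are arbitrarily long $v\succeq w$ with $v1\preceq\xi$, and these satisfy $s\ge b(v)\ge\ell_v+3^{-|w|}g(w)$. Since $\ell_v\to s$, we get $g(w)=0$.

Conversely, let $\xi$ be $g$-admissible, $s=c(\xi)$ and $\ell_v\le s$. Suppose first that $v\preceq\xi$. As $s\ne\ell_v$, we have $s\in I_{v1}\setminus I_{v100}$, and so $s\ge\pi_v(\frac{13}3)>\pi_v(4)=b(v)$. If $v\not\preceq\xi$, there is a word $w$ with $w0\preceq v$ and $w1\preceq\xi$. Then

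$$b(v)\le\pi_w(-3)+\sum_{n>|w|}3^{-n}<\pi_w(3)\le s.$$

(2) Let $s=c(\xi)$, and let $z$ satisfy both inequalities. Since $h(1^k)=b(\langle\rangle)\le s$, we have $z=v01^k$ for some $v$ and $k$. Stability gives $\ell_z\le s<\ell_v$. Hence $s\in I_v$, so $v\preceq\xi$ and $b(v)=\pi_v(4)\in I_v$. The length of $I_v$ therefore exceeds $\varepsilon$, which leaves finitely many $v$. For each of them $\ell_{v01^k}\to\ell_v>s$, which leaves finitely many $k$. ∎

## 4 The lower bound

This section proves the following theorem and its linear-Horn variant.

**Theorem 10.** *From a computable tree $T$ one can compute a bounded Horn formula equation $E_T$, with a single binary predicate variable and quantifier-free constraints, such that:*

1. *If $T$ has a path, then $E_T$ has a compact convex witness $D\subseteq\mathbb R^2$.*
2. *If $E_T$ has a witness over $\mathbb K$ that is closed in $\mathbb K^2$, then $T$ has a path. For $\mathbb K=\mathbb R$, some path is arithmetical in the code of the witness.*

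*Consequently, truth of such equations in $(\mathbb K,G)$ is $\Sigma^1_1$-hard for every closed set domain $G$.*

### 4.1 Convex sets indexed by words

We place the Cantor set on the parabola $y=x^2$ and store one convex set over each gap. The map $\pi_d$ lifts to the affine bijection

$$\Pi_d(x,y)=(x/3+6\sigma_d,\ y/9+4\sigma_dx+36),$$

and $\Pi_w$ is defined by composition as before. Let $t_c(x,y)=(y-x^2)+(x-c)^2$. This is an affine function of $(x,y)$ which vanishes on the tangent to the parabola at $c$. A direct calculation gives

$$t_{\pi_d(c)}(\Pi_d\,p)=t_c(p)/9.\tag{1}$$

Define the closed convex sets

$$B=[-9,9]\times[-81,81],\qquad \Omega=\{p\in B: t_c(p)\ge0\text{ for all }c\in\mathfrak C\},\qquad O=\{(x,y):y\ge|x|+6\}.$$

**Lemma 11.**

1. *$\Pi_d(B)\subseteq B$. For $p\in B$ we have $\Pi_d\,p\in\Omega$ if and only if $p\in\Omega$.*
2. *$[-1,1]^2\subseteq\Omega$.*
3. *If $(x,y)\in\Omega$ and $x\notin J_z$, then $\Pi_z^{-1}(x,y)\in O$.*

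*Proof.* (1) The inclusion follows from the formula for $\Pi_d$. The minimum of $t_c(\Pi_dp)$ over $c\in\mathfrak C$ is attained at a point of $\mathfrak C$ nearest to the first coordinate of $\Pi_dp$. That coordinate lies in $I_d$, so the nearest point lies in $\pi_d(\mathfrak C)$. Now apply equation (1).

(2) Every $c\in\mathfrak C$ has $|c|\ge3$. So $t_c\ge-1-2|c|+c^2>0$ on $[-1,1]^2$.

(3) Let $(x',y')=\Pi_z^{-1}(x,y)$. Then $|x'|\ge3$. Since $\pi_z(\pm3)\in\mathfrak C$, equation (1) gives $t_{\pm3}(x',y')\ge0$. Thus $y'\ge6|x'|-9\ge|x'|+6$. ∎

Let $(K_z)_z$ be a family of closed convex sets, indexed by words, each of which contains $O$. It determines the compact convex set

$$[K_z]_z=\{p\in\Omega:\Pi_z^{-1}p\in K_z\text{ for all }z\}.$$

**Lemma 12.**

1. *$[-1,1]^2\cap K_{\langle\rangle}\subseteq[K_z]_z$.*
2. *For $p\in B$ and any word $w$, we have $\Pi_w\,p\in[K_z]_z$ if and only if $p\in[K_{wz}]_z$.*

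*Proof.* The interval $[-1,1]$ misses $J_z$ for $z\neq\langle\rangle$, so (1) follows from parts (2) and (3) of Lemma 11.

For (2) it suffices to treat a single letter $w=d$. Membership in $\Omega$ is preserved in both directions. The condition on $\Pi_dp$ at the index $dz$ is the condition on $p$ at $z$. At an index not starting with $d$, the gap misses $I_d$, so the condition on $\Pi_dp\in\Omega$ holds by Lemma 11(3). ∎

### 4.2 The formula equation

For a rational $\Lambda\ge9$ put $q(z)=(h(z),2^{-|z|})/\Lambda$. By Lemma 7, for a sufficiently large $\Lambda$ we can compute a stochastic system $f_1,\dots,f_r$ with values in $[-1,1]^2$ such that

$$f_1=2q,\qquad f_2=(0,0),\qquad A^0_{22}=A^1_{22}=1.$$

Let $X$ be a binary predicate variable. For $0\le i\le r$ we abbreviate $X(\Pi_{1^i0}\,p)$ by $X_i(p)$. The equation $E_T$ has the following clauses, where $1\le i\le r$ and $d\in\{0,1\}$. Each clause also carries the constraint that all displayed arguments of $X_0,\dots,X_r$ lie in $B$, so $E_T$ is bounded.

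$$\begin{array}{ll}
(\mathrm C1)& X_i(f_i(\langle\rangle))\\[2pt]
(\mathrm C2)& \bigwedge_{j:\,A^d_{ij}>0}X_j(p_j)\ \to\ X_i\big(\Pi_d\sum_jA^d_{ij}p_j\big)\\[2pt]
(\mathrm C3)& X_0(u/\Lambda,0)\wedge X_2(x,y)\wedge x\le u\wedge X_1(p')\ \to\ X_0\big(\tfrac12(x,y)+\tfrac12p'\big)\\[2pt]
(\mathrm C4)& X_0(\Pi_d\,p)\to X_0(p)\\[2pt]
(\mathrm C5)& X_0(3/\Lambda,0)\\[2pt]
(\mathrm C6)& X_0(u/\Lambda,0)\wedge u\ge9\to\bot
\end{array}$$

Clauses (C1) and (C2) store $f_i(z)$ over the gap $J_z$. The part of $X_0$ on the line $y=0$ holds a number $s$. Clause (C3) selects the gaps to the left of $s$, and (C4) magnifies their contents. Closedness then forces $s$ to be stable.

For $D\subseteq\mathbb K^2$ write $D_i=\{p\in B:\Pi_{1^i0}\,p\in D\}$.

**Lemma 13.** *Let $D$ be closed in $\mathbb K^2$. Suppose that $D$ satisfies all clauses, where (C3) is required only for points $(x,y)=\Pi_z(0,0)$. Then $s=\sup\{u:(u/\Lambda,0)\in D_0\}$ is stable.*

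*Proof.* Clauses (C5), (C6) and closedness give $3\le s<9$. Since $\Pi_z$ is affine, (C1) and (C2) show by induction on $|z|$ that $\Pi_zf_i(z)\in D_i$ for $i\ge1$.

Let $\ell_v\le s$ and $z=v01^k$. Then $\pi_z(0)<\ell_v\le s$, so (C3) applies to $\Pi_z(0,0)$ and $\Pi_zf_1(z)$. It yields $\Pi_zq(z)\in D_0$. Repeated use of (C4) gives

$$q(z)=(b(v),2^{-|z|})/\Lambda\in D_0 .$$

As $k\to\infty$, these points converge to the rational point $(b(v)/\Lambda,0)$, which therefore lies in $D_0$. Hence $b(v)\le s$. ∎

**Lemma 14.** *If there is a stable number $s$, then $E_T$ has a compact convex witness.*

*Proof.* Let $\Gamma$ be the cone $\{(x,y):y\ge0,\ y\ge x\}$. Put

$$P=\{q(z):\ell_z\le s\}\cup\{(0,1),\ (s/\Lambda,0)\},\qquad H=\operatorname{cl}\operatorname{conv}(P+\Gamma).$$

We first show that

$$(u/\Lambda,0)\in H\ \Longrightarrow\ u\le s.\tag{2}$$

Let $\varepsilon>0$. All points of $P$ have $y\ge0$. By Lemma 9(2), only finitely many have $x>s/\Lambda+\varepsilon$, and these have $y>0$. So for some $\kappa\in(0,1]$ the inequality $y\ge\kappa(x-s/\Lambda-\varepsilon)$ holds on $P$. Since $y\ge\kappa x$ on $\Gamma$, it holds on $H$. Letting $\varepsilon\to0$ proves (2).

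Now define

$$K_{0z}=H,\qquad K_{1^i0z}=f_i(z)+\Gamma\quad(1\le i\le r),$$

and $K_w=\mathbb R^2$ for all other $w$. Each of these sets contains $O$, because $O\subseteq p+\Gamma$ for all $p\in[-1,1]^2$. Let $D=[K_w]_w$. By Lemma 12(2),

$$D_0=[H]_z,\qquad D_i=[f_i(z)+\Gamma]_z\quad(i\ge1).$$

Clauses (C1) and (C5) follow from Lemma 12(1), as $(3/\Lambda,0)\in(s/\Lambda,0)+\Gamma$. Clause (C4) follows from Lemma 12(2), and (C6) follows from (2).

For (C2), let $p=\sum_jA^d_{ij}p_j$ with $p_j\in D_j$. Then $p\in\Omega$, and $\Pi_z^{-1}p\in f_i(dz)+\Gamma$ for every $z$. Lemma 12(2) gives $\Pi_dp\in D_i$.

For (C3), let $p=(x,y)\in D_2$ and $p'\in D_1$ satisfy the premise. By (2) we have $x\le s$. The midpoint of $p$ and $p'$ lies in $\Omega$. Fix $z$, and let $m$ be the image of this midpoint under $\Pi_z^{-1}$.

- If $\ell_z\le s$, we use $\Pi_z^{-1}p\in\Gamma$ and $\Pi_z^{-1}p'\in2q(z)+\Gamma$. They give $m\in q(z)+\Gamma\subseteq H$.
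- If $\ell_z>s$, then $x\notin J_z$, so $\Pi_z^{-1}p\in O$. The linear forms $y$ and $y-x$ are at least $6$ at this point and at least $-1$ at $\Pi_z^{-1}p'$. Both exceed $1$ at $m$, so $m\in(0,1)+\Gamma\subseteq H$.

Thus the midpoint lies in $D_0$. ∎

*Proof of Theorem 10.* Part (1) follows from Lemmas 8, 9 and 14. For (2), Lemma 13 gives a stable number $s=c(\xi)$, and $\xi$ computes a path by Lemmas 9 and 8. Over $\mathbb R$, the statement $s>a$ for rational $a$ has the form $(\ddagger)$. So $\xi$ is arithmetical in the code of the witness. For the last assertion, note that if $D$ is as in (1), then $D\cap\mathbb K^2$ is a witness over $\mathbb K$ and a set of $G$. ∎

### 4.3 The linear-Horn case

For convex witnesses, a third coordinate can replace the conjunctions in the clause bodies.

**Theorem 15.** *From a computable tree $T$ one can compute a bounded linear-Horn formula equation $E'_T$ of arity three with the following properties. If $T$ has a path, then $E'_T$ has a witness consisting of compact convex sets. For every witness consisting of closed convex sets, $T$ has a path that is arithmetical in the code of the witness.*

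*Proof.* In all new clauses we constrain the planar points, including $(u/\Lambda,0)$, to lie in $B$. First replace (C3) by

$$X_0(u/\Lambda,0)\to R(0,0,u),\qquad R(p,u)\to R(\Pi_dp,u),$$
$$R(x,y,u)\wedge x\le u\to Y(x,y),\qquad Y(p)\wedge X_1(p')\to X_0(\tfrac12p+\tfrac12p').$$

These clauses imply the instances of (C3) needed in Lemma 13. Conversely, let $D$ be a compact convex witness of $E_T$, and let $I=\{u:(u/\Lambda,0)\in D_0\}$. We have $(0,0)\in D_2$ and $\Pi_d(D_2)\subseteq D_2$. So $R=D_2\times I$ and $Y=D_2\cap\{x\le\max I\}$ satisfy the new clauses.

Every clause with several body atoms now has the form $\bigwedge_jY_j(p_j)\to Z(\sum_j\lambda_jp_j)$. Here $Y_j(p)$ and $Z(p)$ are atoms whose arguments are affine in $p$, and the $\lambda_j$ are positive rationals with sum $1$. Introduce a ternary predicate variable $W$ with the clauses

$$Y_1(p)\to W(p,0),\qquad Y_2(p)\to W(p,1).$$

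Replace the first two body atoms by $W(p,\mu)$, where $\mu=\lambda_2/(\lambda_1+\lambda_2)$, and give $p$ the weight $\lambda_1+\lambda_2$ in the head.

For convex $W$, the new clauses imply the old one. Conversely, if $Y_1$ and $Y_2$ are compact and convex, take $W=\operatorname{conv}(Y_1\times\{0\}\cup Y_2\times\{1\})$. This set is compact, and its slice at $\mu$ is exactly $(1-\mu)Y_1+\mu Y_2$. Repeating the replacement gives $E'_T$. The claims now follow as in Theorem 10. ∎

In $E'_T$, each clause with a body atom and a head atom is an affine assignment guarded by non-strict linear inequalities. So $E'_T$ asks for inductive invariants of a nondeterministic program with three real variables.

## 5 Linear-Horn formula equations in the plane

We now show that the third coordinate in Theorem 15 is necessary for bounded equations.

**Theorem 16.** *Every bounded linear-Horn formula equation of arity at most two has closure ordinal less than $\omega^3$ in $(\mathbb R,G_{cc})$.*

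By Example 4, no smaller ordinal can replace $\omega^3$.

A limit stage can fail to be a fixed point only if taking the closure suddenly adds points on a line occurring in a constraint. To exclude this, we show that every point of a suitable limit stage lies near the beginning of a segment that runs from an earlier stage to a later one.

Fix such an equation. By padding with zeros, we may assume that all predicate variables are binary. We write $\operatorname{ri}$ for the relative interior and use two facts about a convex set $U$ [12, Theorems 6.1 and 6.3]. First, $\operatorname{ri}U=\operatorname{ri}\operatorname{cl}U$. Second, the segment $[a,b)$ lies in $\operatorname{ri}U$ whenever $a\in\operatorname{ri}U$ and $b\in\operatorname{cl}U$.

### 5.1 Cells and rules

A finite set $\mathcal H$ of lines divides the plane into *cells*. Two points are in the same cell if, for each line, both lie on it or both lie strictly on the same side. Cells are convex and relatively open. The closure $\bar c$ of a cell is a union of cells, and it is an intersection of closed half-planes bounded by lines of $\mathcal H$. A line *cuts* a set if the set has points strictly on both sides of it.

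**Lemma 17.** *There are a finite set $\mathcal H$ of lines and a possibly infinite set of rules $(i,c,\rho,j)$, with $c$ a cell and $\rho$ an affine map, such that*

$$F(X)_j=F(\emptyset)_j\cup\bigcup_{(i,c,\rho,j)}\rho(X_i\cap c).$$

*Proof.* A clause with one body atom and a head atom defines a semilinear relation in $\mathbb R^2\times\mathbb R^2$. By quantifier elimination, a semilinear subset of $\mathbb R^{k+1}$ is a finite union of pieces over semilinear bases in $\mathbb R^k$. Each piece is the graph of an affine function or the open band between two affine functions, where $\pm\infty$ are allowed as bounds. A band is itself a union of graphs of affine functions over the same base.

Applying this twice writes the relation as a union of graphs of affine maps over finitely many semilinear subsets of $\mathbb R^2$. Let $\mathcal H$ contain all lines needed to define these subsets. ∎

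Put $C^m=S^{\omega^2\cdot m}$. These tuples of compact convex sets increase with $m$. Hence there is an $n\ge1$ such that the following hold for all $i$ and all $m\ge n$.

- **(S1)** $C^m_i$ has the same affine hull as $C^n_i$.
- **(S2)** $C^m_i$ meets the same cells as $C^n_i$, and $\operatorname{ri}C^m_i$ meets the same cells as $\operatorname{ri}C^n_i$.
- **(S3)** If $L\in\mathcal H$ meets $C^n_i$, then each of the two endpoints $e^m$ of the interval $C^m_i\cap L$ is either constant for $m\ge n$ or takes infinitely many values.

In the second case of (S3) we call the endpoint *moving*. It moves monotonically outwards, so it takes each value only finitely often. By (S2), whether a line of $\mathcal H$ cuts $C^m_i$ does not depend on $m\ge n$.

We will show that $C=C^{n+1}$ is a fixed point. Write

$$U=U^{\omega^2\cdot(n+1)},\qquad V^k=U^{\omega^2\cdot n+\omega\cdot k}\ \ (k\ge1),\qquad N^m=U^{\omega^2\cdot m}\ \ (m>n+1).$$

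Then $U=\bigcup_kV^k$ and

$$C^n\subseteq V^k\subseteq\operatorname{cl}V^k\subseteq U\subseteq\operatorname{cl}U=C\subseteq C^{m-1}\subseteq N^m\subseteq\operatorname{cl}N^m=C^m.$$

If $(i,c,\rho,j)$ is a rule and $C_i$ meets $c$, then

$$\rho(V^k_i\cap\bar c)\subseteq V^k_j,\qquad\rho(N^m_i\cap\bar c)\subseteq N^m_j.\tag{3}$$

Indeed, for $\delta\ge\omega^2\cdot n$ the convex set $S^\delta_i$ meets $c$ by (S2). So $S^\delta_i\cap\bar c=\operatorname{cl}(S^\delta_i\cap c)$, and $\rho$ maps this set into $S^{\delta+1}_j$.

### 5.2 Proof of the upper bound

**Lemma 18.** *For every $\theta\in(0,1)$ there are $m$ and $k$ such that $C\subseteq(1-\theta)\operatorname{cl}V^k+\theta\,C^m$.*

*Proof.* The first three steps concern one component at a time, so we omit its index. Their claims hold for all sufficiently large $m$ and then for all sufficiently large $k$. One choice therefore serves all components.

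*Step 1: choice of $m$.* Let $Q$ be the union of the segments $[e^n,e^m]$, taken over the moving endpoints on those lines of $\mathcal H$ that cut $C$. Every point of $C^m$ on such a line lies in $C^n\cup Q$. If $Q\neq\emptyset$, then $C$ is two-dimensional by (S1). A cutting line meets $\operatorname{ri}C^n$, so $[e^n,e^m)\subseteq\operatorname{ri}C^m$.

Let $Z$ be the compact set of all $p\in C$ that have one of the forms

$$\begin{array}{lll}
(\mathrm{i})& p=(1-t)a+tq, & a\in C,\ q\in Q,\ \theta\le t\le1;\\
(\mathrm{ii})& p=(1-t)q+tb, & q\in Q\cap C,\ b\in C^m,\ 0\le t\le\theta .
\end{array}$$

We claim that $Z\subseteq\operatorname{ri}C^m$ for all large $m$.

There is an $\eta>0$ such that, for all large $m$, every moving endpoint $e^m$ has distance at least $\eta$ from $C$. Then $Q\cap C\subseteq\operatorname{ri}C^m$, which settles form (ii).

Suppose that $p$ has form (i) and $p\notin\operatorname{ri}C^m$. Then $q$ is a moving endpoint $e^m$ on a cutting line $L$, and $t<1$. A supporting line of $C^m$ at $p$ contains both $a$ and $e^m$. This line also supports $C$, and it contains the segment $[a,p]\subseteq C$, whose length is at least $\theta\eta$.

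Since $C$ has finite perimeter, only finitely many supporting lines of $C$ contain so long a segment of $C$. None of them is $L$, so they meet $L$ in finitely many points. For large $m$ the endpoint $e^m$ is none of these points. This proves the claim.

Fix such an $m$, so large that also $e^{m-1}\notin C$ for all moving endpoints on all lines of $\mathcal H$. Put $N=N^m$.

*Step 2: choice of $k$.* Write $V=V^k$ and

$$M=(1-\theta)V+\theta N,\qquad M(c)=(1-\theta)(V\cap\bar c)+\theta(N\cap\bar c).$$

We claim that for all large $k$:

- (a) $U\cap L\subseteq M$ for every $L\in\mathcal H$;
- (b) $Z\cap c\subseteq M(c)$ for every cell $c$.

For (a) we may assume that $L$ meets $U$, and hence $C^n$. The interval $(1-\theta)(V\cap L)+\theta(N\cap L)$ contains $C^n\cap L$. At a constant end, $U\cap L$ does not extend beyond $C^n\cap L$. At a moving end, $N\cap L$ extends a positive distance beyond $U\cap L$, while the intervals $V^k\cap L$ exhaust $U\cap L$. This proves (a).

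For (b), let $z\in Z$ and let $c_z$ be its cell. By Step 1 and (S2), there is a point $y\in c_z\cap\operatorname{ri}C$. For $\varepsilon\in(0,1]$, the point $a=z+\varepsilon(y-z)$ lies in $c_z\cap\operatorname{ri}C\subseteq U$. Take $\varepsilon$ so small that $b=a+(z-a)/\theta$ lies in $c_z\cap\operatorname{ri}N$. For large $k$ we have $a\in V$.

For $p\in C$ near $z$, put $b_p=b+(p-z)/\theta$. Then $p=(1-\theta)a+\theta b_p$ and $b_p\in N$. Moreover, $b_p$ lies in the same cell $c$ as $p$. To see this, consider an affine form defining a line of $\mathcal H$. If it vanishes at $z$, it vanishes at $b$, so its value at $b_p$ is its value at $p$ divided by $\theta$. Otherwise it has the same sign near $z$ and near $b$. Finally, $a\in c_z\subseteq\bar c$ when $p$ is close to $z$. So $p\in M(c)$ for all $p\in C$ in a neighbourhood of $z$, and (b) follows by compactness of $Z$.

Fix $k$ satisfying (a) and (b).

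*Step 3: $U\cap M\cap c\subseteq M(c)$ for every cell $c$.* Let $p=(1-\theta)a+\theta b\in U\cap c$ with $a\in V$ and $b\in N$. If $p\in V$, or if $a,b\in\bar c$, there is nothing to prove. Two cases remain.

Suppose that $b\notin\bar c$. Some line of $\mathcal H$ strictly separates $a$ from $b$ and meets $[p,b)$ in a point $q$. This line cuts $C^m$, so $q\in C^n\cup Q$. If $q\in C^n$, then $p\in[a,q]\subseteq V$. If $q\in Q$, then $p$ has form (i), and (b) applies.

Suppose that $b\in\bar c$ and $a\notin\bar c$. Let $q$ be the first point of $[a,p]$ in $\bar c$. It lies on a line of $\mathcal H$ strictly separating $a$ from $b$, so again $q\in C^n\cup Q$. We have $q\in C$ and $p=(1-t)q+tb$ with $t\le\theta$. If $q\in Q$, then $p$ has form (ii), and (b) applies. If $q\in C^n$, then

$$p=(1-\theta)q+\theta\big((1-\tfrac t\theta)q+\tfrac t\theta b\big)\in M(c).$$

*Step 4: induction on the stages.* Let $W=U\cap M$, now regarded as a tuple. It is convex and contains $V\supseteq F(\emptyset)$. Step 3, the inclusions (3) and $F(U)\subseteq U$ show that $F(W)\subseteq W$.

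We prove $S^\delta\subseteq\operatorname{cl}W$ for all $\delta\le\omega^2\cdot(n+1)$. The initial and limit steps are immediate. Suppose that the inclusion holds for some $\delta<\omega^2\cdot(n+1)$. Then $S^\delta_i\cap c\subseteq\operatorname{cl}(W_i\cap c)$ for every cell $c$. For a two-dimensional cell this holds because the cell is open, and for any other cell it follows from (a). Hence $F(S^\delta)\subseteq\operatorname{cl}W$, and so $S^{\delta+1}\subseteq\operatorname{cl}W$.

Thus $C\subseteq\operatorname{cl}M=(1-\theta)\operatorname{cl}V+\theta\,C^m$, where the equality uses boundedness. ∎

*Proof of Theorem 16.* It suffices to show that $C_i\cap c\subseteq\operatorname{cl}(U_i\cap c)$ for all $i$ and all cells $c$. Lemma 17 then gives $F(C)\subseteq\operatorname{cl}F(U)\subseteq C$, so the closure ordinal is at most $\omega^2\cdot(n+1)$.

The inclusion is clear for two-dimensional cells, and for cells that are points it follows from (S2). Every other cell is an open subset of a line $L\in\mathcal H$. So let $p\in C_i\cap L$. We show that $p\in\operatorname{cl}(U_i\cap L)$.

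If $L$ cuts $C_i$, it contains a point $y\in\operatorname{ri}C_i$, and $[y,p)\subseteq U_i\cap L$.

Otherwise, every $C^m_i$ with $m\geq n$ lies in a closed half-plane bounded by $L$. For $\theta\in(0,1)$, Lemma 18 gives $p=(1-\theta)a+\theta b$ with $a\in\operatorname{cl}V^k_i\subseteq U_i$ and $b\in C^m_i$. Since $p\in L$, this forces $a\in L$. Moreover $|p-a|\le\theta\Delta$, where $\Delta$ bounds the diameters of all stages. Letting $\theta\to0$ completes the proof. ∎

## 6 Consequences

We can now complete the table from the introduction.

**Corollary 19.** *Consider bounded formula equations in $(\mathbb R,G_{cc})$.*

1. *Truth is $\Sigma^1_1$-complete for Horn equations with one binary predicate variable, and for linear-Horn equations of arity three.*
2. *Each of these two classes contains a true equation that has closure ordinal exactly $\omega_1^{CK}$ and no hyperarithmetical closed convex witness.*
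3. *For linear-Horn equations of arity two, the closure ordinals are cofinal in $\omega^3$ and smaller than $\omega^3$. The least fixed point is hyperarithmetical, and so is the set of true equations.*

*Proof.* Part (1) combines Lemma 5 with Theorems 10 and 15.

For (2), take a computable tree $T$ that has a path but no hyperarithmetical path. Then $E_T$ and $E'_T$ are true, and a hyperarithmetical closed convex witness would yield a hyperarithmetical path. In particular the least fixed point, which is a witness by Theorem 3, is not hyperarithmetical. By Lemma 5(1), the closure ordinal is $\omega_1^{CK}$.

The first assertion of (3) is Theorem 16 together with Example 4. The least fixed point is therefore $S^{\omega^3}$, which is uniformly hyperarithmetical by Lemma 5. Whether it satisfies the end clauses is arithmetical in its code. ∎

By Theorem 10(2), the equation $E_T$ in part (2) has no hyperarithmetical closed witness at all, convex or not.

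**Remark 20.** In standard semantics, a Horn formula equation is equivalent to an effectively given infinite conjunction of first-order sentences [7, Section 7]. There is no such effective translation for a closed set domain, since it would make a $\Sigma^1_1$-hard problem $\Pi^0_1$.

**Remark 21.** The hardness does not depend on the order symbol. All constraints of $E_T$ are conjunctions of inequalities $t\ge0$, and they imply a common rational upper bound $M>0$ on these terms. Replace each $t\ge0$ by $N(t)$ for a new unary predicate variable $N$, and add the clauses

$$N(0),\qquad N(x)\to N(\tfrac x2),\qquad N(x)\to N(\tfrac{x+M}2).$$

The least closed set satisfying them is $[0,M]\cap\mathbb K$, and elsewhere $N$ occurs only in clause bodies. So truth in a closed set domain is unchanged. The result is an affine formula equation in the sense of [7, Section 5]. Over $\mathbb Q$, the same class of formulas is thus decidable in the domain of affine spaces and $\Sigma^1_1$-hard in every closed set domain.

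## 7 Related work

*Formula equations.* The affine solution problem was proved decidable by Hetzl and Zivota [6]. Model abstractions and Theorem 3 are due to Hetzl and Kloibhofer [7]. Their theorem holds in all the domains considered here. Our results limit the algorithms and approximations that can be derived from it.

*Polyhedral invariants.* The polyhedral domain goes back to Cousot and Halbwachs [3]. The closest lower bounds are those of Monniaux. He proved that the existence of polyhedral invariants is undecidable with a quadratic guard [10], and later that it is $\Sigma^0_1$-complete for linear programs with six variables [11]. Both proofs use a parabola to control the points introduced by convex hulls, an idea that Section 4.1 also uses. Fijalkow et al. [4] prove undecidability for semilinear invariants. These problems ask for finitely described invariants, whereas ours concerns the least fixed point in the completed lattice. Our results do not settle the polyhedral problem in low dimension.

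*Limits in hybrid systems.* Moggi et al. [9] study the least closed inductive set under the name safe reachability. They observe that it can be larger than the closure of the reachable set, as happens in $(*)$. Asarin and Maler [1] and Bournez [2] use iterated limits in systems with piecewise constant derivatives to reach arithmetical and hyperarithmetical levels that grow with the dimension.

*Encodings.* Turning linear recurrences into stochastic ones by scaling, as in Lemma 8, is a technique of Turakainen [15]. The predicate $W$ in Theorem 15 is the classical Cayley embedding. Plane convex sets whose edges are indexed by words and store matrix products also occur in the preprint [5], in an undecidability proof concerning Minkowski summands.

## 8 Conclusion

For bounded equations over the closed convex sets, we have found the arity at which the abstract least fixed point can cease to be hyperarithmetical. It is two for Horn formula equations and three for linear-Horn formula equations. In the linear-Horn case, the third coordinate raises the supremum of the closure ordinals from $\omega^3$ to $\omega_1^{CK}$.

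Two questions about linear-Horn equations of arity two remain. We have not determined the exact degree of their truth problem within the hyperarithmetical hierarchy in the bounded case. Also, the proof of Theorem 16 uses boundedness at several points, and we do not know whether a computable ordinal bound holds without it.
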